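# Approximating Symmetric Equilibria of Two Simultaneous Vickrey Auctions with Discrete Bids: PPAD-Complete for Substitutes, Polynomial for Complements

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of finding a symmetric pure $\epsilon$-equilibrium of two simultaneous Vickrey auctions. Bidders have i.i.d. single-dimensional types and share one valuation with free disposal, scaled by type. The input includes a finite bid set, a piecewise-constant type density, and $1/\epsilon$ in unary. For every fixed positive degree of substitutability, including unit demand, we prove that the problem is PPAD-complete with only two bidders. The hard instances use items of very unequal value and unevenly spaced bids. For complementary items we give a fully polynomial-time approximation scheme, which extends to any number of bidders and any fixed number of items with a monotone supermodular valuation.

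*Keywords:* Bayes-Nash Equilibrium, Simultaneous Auctions, PPAD, Substitutes, Complements

## 1. Introduction

We ask whether equilibria can be computed efficiently once a second Vickrey auction runs alongside the first. Rabinovich, Naroditskiy, Gerding and Jennings [1] proposed a particularly simple model of this situation. Bids are discrete, bidders are symmetric, and each bidder's private information is one number, which scales a common valuation. A best response is the upper envelope of a short list of lines. Using this fact, they searched for symmetric equilibria by fictitious play.

Their experiments with several bid levels showed two regimes. With complements, different runs reached the same increasing strategy. With substitutes, runs could disagree, and no general description of the equilibria emerged [1, Section 6.2.5]. This leaves open whether a better algorithm could solve the whole model. We show that the two regimes differ in computational complexity.

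Normalise the item values to $\theta$ and $\beta\theta$, where $\theta$ is the type and $0<\beta\le1$. Write the value of the pair as $(1+(1-\lambda)\beta)\theta$. Free disposal means $\lambda\le1$. Our contributions are the following.

- For each fixed rational $\lambda\in(0,1]$, finding a symmetric $\epsilon$-equilibrium is PPAD-complete with two bidders and inverse-polynomial $\epsilon$. The case $\lambda=1$ is unit demand. Unless PPAD = P, neither fictitious play nor any other method solves these games in time polynomial in the input size and $1/\epsilon$.
- For each fixed $\lambda\le0$, such a method exists. It applies more generally to monotone supermodular valuations on a fixed number of items, with any number of bidders.

In the hardness result, $\beta$, the type density and the bid set are part of the input. We take $\beta$ polynomially small, and the bid set is an evenly spaced grid together with a cluster of small bids. As in [1], we consider symmetric equilibria. This matters, because Vickrey auctions also have degenerate equilibria in which one bidder bids very high and the other bids zero.

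The difficulty is that the game has no evident place to store a circuit. It has two players and two items, and the valuation has one free parameter. We store the circuit in the type distribution. The auction for the more valuable item sorts the types, so a type's quantile can be read as time. As time passes, the bid on the other item moves repeatedly down the cluster. Each pass shifts a vector of payoff differences by one place, and the distribution determines which arithmetic operation accompanies the shift. Finally, the requirement that beliefs be correct feeds the output of this computation back to its input.

Section 2 discusses earlier work and Section 3 states the model and results. Section 4 turns an equilibrium into a process in time, and Section 5 shows how to program that process. Section 6 proves hardness, Section 7 treats complements, and Section 8 concludes.

## 2. Related Work

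The closest hardness result is due to Cai and Papadimitriou [2]. They prove that Bayesian equilibria of simultaneous second-price auctions are PP-hard to compute and NP-hard to approximate. Related barriers hold for complete-information equilibria [3] and no-regret learning [4]. In all of these results the number of items grows, and in [2] even recognising an equilibrium is intractable. With two items, best responses and verification are easy. To our knowledge, hardness was not previously known for a fixed number of Vickrey auctions with i.i.d. single-dimensional types.

For a single first-price auction, PPAD-hardness is known with subjective priors [5], a non-standard tie-breaking rule [6], or correlated priors [7]. For i.i.d. values, Filos-Ratsikas et al. [8] give efficient algorithms when values are continuous. When values are discrete, they show that deciding the existence of an approximate pure equilibrium is NP-complete. Our instances have continuous i.i.d. types and fair tie-breaking, and a pure equilibrium always exists.

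On the structural side, Krishna and Rosenthal [9] study simultaneous auctions with synergies, and Gerding et al. [10] study best responses with perfect substitutes. Existence of monotone equilibria under complementarities is well understood [11, 12, 13], and the monotonicity argument in Section 7 is standard. Our algorithm combines it with a local test of optimality and dynamic programming. Similar dynamic programs have been used for games on trees [14] and for a single auction [8].

Our reduction starts from Pure-Circuit [15] and passes through a variant of the threshold games of Papadimitriou and Peng [16].

## 3. Simultaneous Vickrey Auctions

There are $n$ bidders and $k$ items. Types are drawn independently from a distribution $F$ on $[0,1]$ with piecewise-constant density. Each bidder submits a vector in $B^k$, where $B\subset[0,1]$ is finite and contains $0$. Each item goes to a highest bidder at the second-highest bid. Ties are broken uniformly, independently across auctions. Type $\theta$ values a set $S$ of items at $\theta\phi(S)$, where $\phi(\emptyset)=0$, and utility is value minus payment. All input data are rational.

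Let $\widehat u(\theta,b,s)$ be the expected utility of bidding $b$ when the other bidders use the strategy $s:[0,1]\to B^k$. The *regret* of type $\theta$ is $\max_b\widehat u(\theta,b,s)-\widehat u(\theta,s(\theta),s)$.

**Definition 1.** A strategy $s$ is a *symmetric $\epsilon$-equilibrium* if its expected regret under $F$ is at most $\epsilon$.

The computational problem is to output such a strategy as a step function with rational breakpoints, with $1/\epsilon$ given in unary.

**Proposition 1** ([1, Proposition 1], building on [17]). *A symmetric game with finitely many actions, i.i.d. private types with a density on $[0,1]$, and utilities continuous in own type has a symmetric pure equilibrium.*

Our results are as follows.

**Theorem 1.** *Fix a rational $\lambda\in(0,1]$. Let $n=k=2$ and*
$$\phi(\{1\})=1,\qquad \phi(\{2\})=\beta,\qquad \phi(\{1,2\})=1+(1-\lambda)\beta .$$
*Given $\beta\in(0,1]$, $B$, $F$ and $1/\epsilon$ in unary, finding a symmetric $\epsilon$-equilibrium is PPAD-complete.*

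**Theorem 2.** *Fix $k$, and let $\phi$ be nondecreasing and supermodular. A nondecreasing strategy under which every type has regret at most $\epsilon$ can be found in time polynomial in the input size, $n$, $\max\phi$ and $1/\epsilon$.*

Membership in PPAD is proved in Appendix A. In Sections 4–6, the constants hidden by $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\lambda$. We write $[x]_0^r=\min(r,\max(0,x))$.

## 4. From Equilibria to Runs

Call item 1 *major* and item 2 *minor*. We arrange that the higher type almost always wins the major item, and that almost all minor bids lie in $\{p_0,\dots,p_m\}$. Here $p_0=0$, and $p_1<\dots<p_m$ are nearly equal. We refer to $p_l$ as *level* $l$.

A *schedule* is a nondecreasing piecewise-linear function $\tau:[0,1]\to[0,2/3]$, with jumps allowed. In suitable units, quantile $q$ will gain $\tau(q)$ by taking the minor item from a higher rival at a positive level. Against a lower rival it will gain $\tau(q)-1$, since it then also wins the major item.

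For a measurable function $\ell:[0,1]\to\{0,\dots,m,\bot\}$, put
$$G_l(q)=\operatorname{meas}\{q'<q:\ell(q')=l\},\qquad h_l=G_l(1),\qquad H_l=h_l+h_{l+1}.$$
The incentive to move from level $l$ to level $l+1$ is
$$e_l(q)=\tau(q)H_l-G_l(q)-G_{l+1}(q)\qquad(1\le l<m),$$
$$e_0(q)=h_0/\lambda+\tau(q)h_1-G_0(q)-G_1(q).$$
We call $q$ *time*, and call the times with $\ell(q)=\bot$ *idle*.

**Definition 2.** The function $\ell$ is an *$\eta$-run* if the idle times have measure at most $\eta$ and, for all $q$ and $0\le l<m$,
$$\ell(q)=l+1\ \Rightarrow\ e_l(q)\ge-\eta,\qquad\qquad \ell(q)=l\ \Rightarrow\ e_l(q)\le\eta. \tag{1}$$

**Example 1.** Let $\tau\equiv1/2$ and $h=1/(m+\lambda/2)$. Spend time $h$ at each of the levels $m,m-1,\dots,1$ in turn, and the remaining time at level $0$. Every $e_l$ starts at $h$ and reaches zero exactly when level $l+1$ is left. This is a $0$-run.

**Lemma 1.** *Let $\tau$ be a schedule with rational data, and let $1/\eta\ge m$ be a sufficiently large integer. In time polynomial in $1/\eta$ and the size of $\tau$, one can construct an instance of the problem in Theorem 1 such that any solution yields an $\eta$-run in polynomial time.*

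*Proof.* Put $T=\eta^{-4}$, $M=T^2$, $\beta=M^{-3}$ and $\epsilon=\beta^2$. Define
$$\vartheta(q)=\frac1{4(1-\lambda\tau(q))}\in\Big[\frac14,\frac34\Big],\qquad \theta_t=\frac{\lfloor M\vartheta((t-1)/T)\rfloor+t}{M}\quad(1\le t\le T).$$
Let $F$ spread mass $1/T$ uniformly over each *cell* $[\theta_t,\theta_t+\beta]$. The cells are disjoint and increase with $t$. Let
$$B=\{0,1/M,2/M,\dots,1\}\cup\{p_1,\dots,p_m\},\qquad p_l=\beta/4+l\beta^2/m .$$
Fix a symmetric $\epsilon$-equilibrium. We declare four sets of quantiles idle.

(i) *Types in a cell $t$ whose major bid is not $\theta_t$.* Let $\omega_b$ be the mass of such types with major bid $b$, and let each of them switch to its $\theta_t$. For a bidder with value $\theta_t$ in a single Vickrey auction, the switch never loses. Against a rival bid of $b$ it gains $|\theta_t-b|/2\ge1/(2M)$. The width of the cell and the interaction between the items each alter the gain by at most $\beta$. Hence
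$$\sum_b\frac{\omega_b^2}{2M}-2\beta\le\epsilon.$$
Since $|B|\le2M$, Cauchy–Schwarz gives $\sum_b\omega_b\le4/T$.

(ii) *Types whose minor bid is at least $1/M$.* If they have mass $\omega$, their meetings with each other cost a bidder at least $\omega^2/(2M)$ ex ante. A minor bid of zero costs nothing and loses at most $\beta$ in value. Hence $\omega^2\le4M\beta$, and $\omega\le1/T$.

(iii) *Types with regret above $\beta^{3/2}$.* Their mass is at most $\beta^{1/2}$.

(iv) *Cells over whose quantiles $\vartheta$ rises by more than $\eta^2$.* There are at most $\eta^{-2}$ of them, with total mass at most $\eta^2$.

The idle set therefore has measure $O(\eta^2)$. At any other quantile $q$, let $\ell(q)$ be the level of the minor bid. The type at $q$ is $\theta=\vartheta(q)+O(\eta^2)$.

Raising this type's minor bid from $p_l$ to $p_{l+1}$ matters only against rival bids $p_l$ and $p_{l+1}$. Against either, the chance of winning rises by $1/2$. If the rival $q'$ is not idle and lies in another cell, our bidder wins the major item exactly when $q'<q$. The minor item then brings the net gain
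$$\beta\theta\,(1-\lambda\mathbf 1[q'<q])-p_{\ell(q')}.$$
The remaining rivals contribute $O(\beta\eta^2)$ in total. Moreover, $(1-p_j/(\beta\theta))/\lambda$ equals $1/\lambda$ for $j=0$, and $\tau(q)+O(\eta^2)$ for $j\ge1$. The expected gain from raising the bid is thus
$$\tfrac12\lambda\beta\theta\,\big(e_l(q)+O(\eta^2)\big).$$
Regret at $q$ is at most $\beta^{3/2}$, so (1) follows.

Regret is piecewise linear in the type. Hence $\ell$ is a step function that can be computed in polynomial time. ∎

We use the following consequence of (1) repeatedly.

**Observation 1.** *Suppose $\tau$ is constant on an interval. Let $d_l$ be the time spent there at level $l$, and let $e_l^-$ and $e_l^+$ be the initial and final values of $e_l$. Then*
$$d_l+d_{l+1}=e_l^--e_l^+,\qquad d_{l+1}\le\max(0,e_l^-+\eta),\qquad d_l\le\max(0,\eta-e_l^+).$$
*In particular, $d_l>0$ implies $d_{l+1}\ge e_l^--\eta$. If both times are positive, then $|d_{l+1}-e_l^-|\le\eta$ and $|d_l+e_l^+|\le\eta$.*

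Indeed, $e_l$ falls at unit rate while the run is at level $l$ or $l+1$, and is otherwise constant.

## 5. Computing with Sweeps

Let $m$ be a sufficiently large multiple of $4$, and set
$$\mu=m^{-13},\qquad \nu=m^{-50},\qquad \delta=m^{-4}\nu,\qquad \eta=\nu^2,\qquad \bar H=\frac{2}{m+\lambda(1/2-\mu)}.$$
We divide time into consecutive intervals, called *sweeps*, numbered $0,\dots,R+1$, where $R\le m^2$. Sweep $i$ starts at time $q_i$. It has a duration $D_i$, an amplitude $A_i$, and a continuous, nondecreasing, piecewise-linear *ramp* $\rho_i$ with $\rho_i(0)=0$. Starting from $\tau_0=0$, define
$$\tau(q_i+\sigma)=\tau_i+A_i+\rho_i(\sigma)/\bar H,\qquad \tau_{i+1}=\tau_i+2A_i+\rho_i(D_i)/\bar H .$$
The parameters are as follows.

| Sweep | Duration | Amplitude | Ramp |
|---|---|---|---|
| $0$ | $\mu m\bar H$ | $\mu$ | zero |
| $1,\dots,R$ | $m\nu$ | $\nu/\bar H$ | at most $\delta$ |
| $R+1$ | the remaining time | $K=(1-\tau_{R+1})/2$ | zero |

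The middle sweeps take total time $O(m^3\nu)$, and $\tau_{R+1}-\tau_1=O(m^3\nu)$. Thus $q_{R+1}=O(\mu)$ and $K=1/2-\mu+O(m^3\nu)$. In the last sweep, $\tau=1-K$.

Fix any $\eta$-run of this schedule. Its *state* before sweep $i$ is
$$x^i_l=\tau_iH_l-G_l(q_i)-G_{l+1}(q_i)\qquad(1\le l<m).$$

### 5.1. The Outer Sweeps

The first and last sweeps make $x^1$ a small shifted copy of $x^{R+1}$.

**Lemma 2.** *Level $0$ is not used before the last sweep. For $1\le l<m$ we have $H_l=\bar H+O(m^4\nu)$ and $x^1_l=O(m^5\mu\nu)$. Furthermore,*
$$x^1_{l+1}=\frac{\mu}{K}\,x^{R+1}_l+O(\eta)\qquad(1\le l\le m-2). \tag{2}$$

*Proof.* Let $d_l$ be the time at level $l$ in the last sweep, so that $h_l=d_l+O(\mu)$. For $1\le l<m$, this sweep has
$$e_l^-=x_l^{R+1}+KH_l\le(1-K)H_l,\qquad e_l^+=-KH_l .$$
By Observation 1, both $h_l$ and $h_{l+1}$ are at most $H_l/2+O(\mu)$. Hence $h_{l+1}=h_l+O(\mu)$.

For $l=0$ we have $e_0^-\le h_0/\lambda+(1-K)h_1$ and $e_0^+=(1/\lambda-1)h_0-Kh_1$. These give
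$$\lambda Kh_1-O(\mu)\le h_0\le Kh_1+O(\mu).$$
Since $\sum_lh_l=1-O(\eta)$, every $h_l$ is $\Theta(1/m)$. Before the last sweep, $e_0\ge h_0/\lambda-O(\mu)>\eta$, so level $0$ is not used and $h_0=d_0$.

All $d_l$ are positive, so Observation 1 now gives, for $1\le l<m$,
$$d_l=KH_l+O(\eta),\qquad d_{l+1}=x^{R+1}_l+KH_l+O(\eta),\qquad h_0=\lambda Kh_1+O(\eta).$$
In particular,
$$K(H_{l+1}-H_l)=x_l^{R+1}+O(\eta)\qquad(1\le l\le m-2). \tag{3}$$
Put $\Delta=\max_{1\le l<m}|H_l-\bar H|$. Summing the $h_l$ gives $(m+\lambda K)h_1=1+O(m^2\mu)$, so $\Delta=O(m\mu)$.

Next let $d'_l$ be the time at level $l$ in sweep $0$, where $e_l^-=\mu H_l$ for $l\ge1$. Observation 1 gives $d'_{l+1}\le\mu H_l+\eta$. Hence $d'_1\ge\mu(\bar H-m\Delta)-m\eta>0$. Applying the observation for $l=1,2,\dots$ in turn yields
$$d'_{l+1}=\mu H_l+O(\eta),\qquad d'_1=\mu\bar H+O(m\mu\Delta+m\eta).$$
Now $x^1_l=2\mu H_l-d'_l-d'_{l+1}$. Thus $x^1_{l+1}=\mu(H_{l+1}-H_l)+O(\eta)$, which with (3) proves (2). We also obtain $x^1_l=O(m\mu\Delta+m\eta)$ for all $1\le l<m$.

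It remains to improve the bound on $\Delta$. Put $Z=m\mu\Delta+m^3\nu$. The middle sweeps change each entry of the state by $O(m^3\nu)$, so $x_l^{R+1}=O(Z)$. By (3), $H_l=H_1+O(mZ)$. Also
$$h_1=d_1'+d_1+O(m^3\nu)=H_1/2+O(Z).$$
Consequently
$$1-O(\eta)=h_0+H_1+H_3+\dots+H_{m-1}=H_1/\bar H+O(m^2Z).$$
It follows that $\Delta=O(mZ)=O(m^2\mu\Delta+m^4\nu)$. Since $m^2\mu\to0$, we get $\Delta=O(m^4\nu)$, and the bound on $x^1$ follows. ∎

### 5.2. A Middle Sweep

Extend each state by $x_0=-\sum_{l=1}^{m-1}x_l$, and read its indices modulo $m$. Write $x[a,b)=x_a+\dots+x_{b-1}$. Let $w_j$ be the vector with ones in positions $j-1$ and $j$, and zeros elsewhere.

We use ramps of the form
$$\rho(\sigma)=\Big[\tfrac{g}{1+g}\big(\sigma-(m-j)\nu-z\big)\Big]_0^{r}, \tag{4}$$
where
$$1\le j<m,\qquad 0<g\le m^{16},\qquad 0\le r\le\min(\delta,2g\delta),\qquad |z|\le\nu/10 .$$
Such a ramp rises on an interval of length at most $3\delta$. Taking $r=0$ gives the zero ramp.

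**Lemma 3.** *Suppose a middle sweep has ramp (4) and starts from a state $x$ with $|x_l|\le\nu/(100m)$ for $1\le l<m$. Then there is $\xi\in[0,r]$, computable from the run in polynomial time, such that*
$$\xi=\big[g\,(x[j,m)-z)\big]_0^r+O(m^{39}\nu^2),$$
*and the next state $x'$ satisfies, for every $l$ modulo $m$,*
$$-x'_{l+1}=\big(x+\xi(w_j-w_m)+r\,c^{(j)}\big)_l+O(m^{23}\nu^2).$$
*The vector $c^{(j)}$ depends only on $j$ and $m$, and has entries $O(m)$.*

*Proof.* Measure time $\sigma\in[0,D]$ from the start of the sweep, where $D=m\nu$. Let $Y_l(\sigma)$ be the time spent so far in this sweep at levels $l$ and $l+1$. By Lemma 2, $H_l/\bar H=1+O(m^5\nu)$. Hence the continuous functions
$$\tilde e_l(\sigma)=x_l+\nu+\rho(\sigma)-Y_l(\sigma)\qquad(1\le l<m)$$
satisfy (1) with tolerance $\eta_1=m^6\nu^2$. Put $\eta_2=(1+g)\eta_1=O(m^{22}\nu^2)$.

Let $t_l$ be the first time at which $\tilde e_l\le\eta_1$, or $D$ if there is none. Put $t_m=0$ and $t_0=D$. Level $l$ is not used before $t_l$. Therefore $\tilde e_l\ge0.99\nu$ up to time $\min(t_l,t_{l+1})$. As $\tilde e_l$ falls at rate at most one,
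$$t_l\ge\min(D,\ t_{l+1}+0.9\nu). \tag{5}$$
In particular, no level at or below $l$ is used before $t_l$.

Let $d_l$ be the total time at level $l$ in this sweep. We claim, for $l=m-1,\dots,1$, that level $l+1$ is not used after $t_l+3\eta_2$, and that
$$d_{l+1}\ \text{ and }\ t_l-t_{l+1}\ \text{ both equal }\ x_l+\nu+\rho(t_l)+O(\eta_2). \tag{6}$$
Summing (6) over the indices from $l$ upwards shows that
$$|t_l-(m-l)\nu|\le0.02\nu. \tag{7}$$

Assume the claim for all indices above $l$. On $[t_{l+1},t_{l-1}]$, the run is at level $l$ or $l+1$ except on a set of measure at most $4\eta_2$. So $Y_l(\sigma)=\sigma-t_{l+1}+O(\eta_2)$ there. Since $D-t_{l+1}\ge1.98\nu$, the function $\tilde e_l$ reaches $\eta_1$ before time $D$. This proves (6) for $t_l-t_{l+1}$. By (7) and (5), $t_{l-1}\ge t_l+0.9\nu$.

On $[t_l,t_{l-1})$, every non-idle time is spent at level $l$ or $l+1$. The slope of $\rho$ is at most $g/(1+g)$, so on this interval
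$$\tilde e_l(\sigma)\le\eta_1+\eta-\frac{\sigma-t_l}{1+g}.$$
This is below $-\eta_1$ once $\sigma>t_l+3\eta_2$. From $t_{l-1}$ onwards, $\tilde e_l\le\eta_1+\eta+\delta-0.9\nu<-\eta_1$. Thus level $l+1$ is not used after $t_l+3\eta_2$, and (6) holds for $d_{l+1}$. The claim follows, with constants independent of $l$.

By (7), $\rho(t_l)=0$ for $l>j$, and $\rho(t_l)=r$ for $l<j$. Put $\xi=\rho(t_j)$. Summing (6) gives
$$t_j-\xi=(m-j)\nu+x[j,m)+O(m\eta_2).$$
The ramp satisfies the identity $\rho(\sigma)=[g(\sigma-\rho(\sigma)-(m-j)\nu-z)]_0^r$. Evaluating it at $t_j$ proves the formula for $\xi$.

Finally, $x'_l=x_l+2\nu+r-d_l-d_{l+1}+O(\eta_1)$ for $1\le l<m$. Write $\Sigma=\sum_{l=1}^{m-1}\rho(t_l)$. The time left for level $1$ is $d_1=\nu+x_0-\Sigma+O(m\eta_2)$. Up to errors $O(m\eta_2)$, we obtain
$$
\begin{aligned}
-x'_1&=x_0+\rho(t_1)-\Sigma-r,\\
-x'_{l+1}&=x_l+\rho(t_l)+\rho(t_{l+1})-r\qquad(1\le l\le m-2),\\
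-x'_m&=x_{m-1}+\rho(t_{m-1})-\Sigma+(m-1)r .
\end{aligned}
$$
The last line holds because the entries of $x'$ sum to zero. These are the stated equations, with
$$c^{(j)}_l=\sum_{i=1}^{j-1}(w_i-w_m)_l-1+m\,\mathbf 1[l=m-1].\qquad∎$$

### 5.3. Programs

A sweep with zero ramp rotates and negates the state. To remove this motion, put
$$y^i_l=(-1)^{i-1}x^i_{l+i-1}.$$

An *instruction* is a tuple $(a,b,g,r,\zeta)$ with $1\le a<b\le m$, $b$ even, $g$ and $r$ as in (4), and $|\zeta|\le2\delta$. A *program* is a list of $P\le m/2$ instructions.

To turn a program into a schedule, take $R=Pm+m/2-1$. Assign instruction $p$ to the sweep $i$ with $i-1=pm-b_p$, and give it $j=m-b_p+a_p$. All other sweeps have zero ramp.

For the sweep of instruction $p$, the number $i-1$ is even. In the coordinates $y$, the sum $x[j,m)$ of Lemma 3 becomes $y[a_p,b_p)$, and $w_j-w_m$ becomes $w_{a_p}-w_{b_p}$. Let $o^p$ be the sum of the vectors $r\,c^{(j)}$ of the first $p$ instructions, expressed in these coordinates. Its entries are $O(m^2\delta)$. We complete the ramp of instruction $p$ by setting
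$$z=\zeta_p+o^{p-1}[a_p,b_p)=O(\nu/m).$$
Note that $K$ and the vectors $o^p$ do not depend on the numbers $g_p$ and $\zeta_p$.

**Lemma 4.** *Every $\eta$-run of this schedule yields numbers $\xi_p\in[0,r_p]$ such that, with $W^p=y^1+\sum_{p'\le p}\xi_{p'}(w_{a_{p'}}-w_{b_{p'}})$,*
$$\xi_p=\big[g_p\,(W^{p-1}[a_p,b_p)-\zeta_p)\big]_0^{r_p}+O(m^{-4}\delta). \tag{8}$$
*For $1\le a<b\le m$ we have $y^1[a,b)=O(m^{-3}\delta)$. For $2\le a<b\le m/2$,*
$$y^1[a,b)=-\frac\mu K\,(W^P+o^P)\big[a+\tfrac m2,\ b+\tfrac m2\big)+O(m^{26}\nu^2). \tag{9}$$

*Proof.* Lemma 2 gives $y^1[a,b)=O(m^6\mu\nu)=O(m^{-3}\delta)$.

Suppose that $p$ instructions precede sweep $i$. By induction using Lemma 3, each entry of $y^i-W^p-o^p$ is $O(i\,m^{23}\nu^2)$. The errors only add, because $W^p$ is defined using the actual numbers $\xi_{p'}$. All entries of $y^i$ are then $O(m^2\delta)=O(\nu/m^2)$, so Lemma 3 continues to apply.

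Each interval sum of $y^i-W^p-o^p$ is therefore $O(m^{26}\nu^2)$. Multiplication by $g_p\le m^{16}$ gives an error $O(m^{42}\nu^2)=O(m^{-4}\delta)$. This proves (8).

Since $R$ is odd and $R+1\equiv m/2\pmod m$, equation (2) reads
$$y^1_l=-\frac{\mu}{K}\,y^{R+1}_{l+m/2}+O(\eta)\qquad(2\le l<m).$$
Summing over $a\le l<b$ gives (9). ∎

## 6. Hardness for Substitutes

An instance of Pure-Circuit has nodes and gates, and each node is the output of exactly one gate. A solution assigns $0$, $1$ or "undefined" to every node, subject to two rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [15, Theorem 2.1].

**Lemma 5.** *The following problem is PPAD-hard. Given a directed graph on $\{1,\dots,N\}$ with in-degrees at most two and thresholds $\kappa_v\in\{0.3,0.5,0.7\}$, find $X\in[0,1]^N$ such that, with $S_v=\sum_{u\to v}X_u$,*
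$$S_v\ge\kappa_v+0.1\ \Rightarrow\ X_v\le0.1,\qquad\quad S_v\le\kappa_v-0.1\ \Rightarrow\ X_v\ge0.9. \tag{10}$$

*Proof.* Read values at most $0.1$ as $0$, values at least $0.9$ as $1$, and all others as undefined. A NOR gate is a node with threshold $0.5$.

For PURIFY, feed the input to a new node $u'$ with threshold $0.5$. Feed $u'$ to the two outputs, with thresholds $0.3$ and $0.7$. A Boolean input is negated twice and reaches both outputs. In every case $X_{u'}\ge0.4$ or $X_{u'}\le0.6$, so at least one output is Boolean. ∎

*Proof of hardness in Theorem 1.* Take an instance of Lemma 5, padded with isolated nodes so that $N$ is sufficiently large. Put $m=12N$. Give node $v$ the index intervals
$$I_v=[6v-4,\,6v),\qquad I'_v=[6v-4+6N,\,6v+6N),$$
and write $x[I]$ for the sum of a vector $x$ over $I$.

The program begins with one instruction for each node $v$:
$$(6v-4,\ \ 6v,\ \ g_*,\ \ \delta,\ \ \zeta_v).$$
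It continues with one instruction for each arc $u\to v$:
$$(6u-2,\ \ 6v-2+6N,\ \ m^{-2},\ \ 2m^{-2}\delta,\ \ -2\delta).$$
There are at most $3N$ instructions. Their endpoints and heights $r$ determine $K$ and $o^P$. We may therefore set
$$g_*=\frac{5Km^2}{2\mu},\qquad \zeta_v=-\frac\mu K\,o^P[I'_v]-\frac{\delta}{g_*}\Big(\frac12+10(\kappa_v-\deg v)\Big),$$
where $\deg v$ is the in-degree. These values satisfy $g_*\le m^{16}$ and $|\zeta_v|\le2\delta$.

Apply Lemma 1 to the resulting schedule. The instance has polynomial size, and $1/\epsilon$ is polynomial in $N$. Any solution gives an $\eta$-run. Lemma 4 then gives numbers $\xi_v$ and $\xi_{uv}$ for the node and arc instructions. We show that $X_v=\xi_v/\delta$ satisfies (10).

We use the fact that $w_c[a,b)$ equals $2$ if $a<c<b$, and equals $0$ if $c\notin[a,b]$.

Consider the interval read by the instruction for $u\to v$. Node $u$ contributes $-2\xi_u$ to the sum of $W$ over this interval. Every other node has both endpoints inside it or both outside it, and so contributes zero. The earlier arcs and $y^1$ together contribute $O(\delta/m)$. By (8),
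$$\xi_{uv}=2m^{-2}\delta\,(1-X_u)+O(m^{-3}\delta).$$

The only instructions that change the sum of $W$ over $I'_v$ are those of the arcs into $v$. Hence
$$W^P[I'_v]=y^1[I'_v]-2\sum_{u\to v}\xi_{uv}=4m^{-2}\delta\,\big(S_v-\deg v+O(1/m)\big).$$
By (9) and the choice of $g_*$ and $\zeta_v$,
$$g_*\big(y^1[I_v]-\zeta_v\big)=\delta\Big(\frac12-10(S_v-\kappa_v)+O(1/m)\Big).$$

No instruction before that of node $v$ changes the sum of $W$ over $I_v$. So (8) gives
$$X_v=\Big[\frac12-10(S_v-\kappa_v)\Big]_0^1+O(1/m).$$
For large $m$ this implies (10). ∎

## 7. An Algorithm for Complements

Now let $\phi$ be nondecreasing and supermodular. Fix the rivals' bids and a tie-breaking order in each auction. The sets won by $b\vee b'$ and $b\wedge b'$ are the union and the intersection of the sets won by $b$ and $b'$. Payments add across auctions. Taking expectations, and suppressing $s$ in the notation, gives the following.

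**Observation 2.** *The utility $\widehat u(\theta,b)$ is supermodular in $b$. If $b\ge b'$, then $\widehat u(\theta,b)-\widehat u(\theta,b')$ is nondecreasing in $\theta$.*

A *plan* is a chain $b^1<\dots<b^r$ in $B^k$ together with cutoffs $0=c_0\le\dots\le c_r=1$. Types in $(c_{j-1},c_j]$ bid $b^j$, and type $0$ bids $b^1$. Note that $r\le k|B|$. Let $b^0$ and $b^{r+1}$ be the least and greatest elements of $B^k$.

Suppose the rivals follow the plan. For $0\le j\le r$, *test $j$* with tolerance $\epsilon'$ requires, for all $b$ with $b^j\le b\le b^{j+1}$, that
$$\widehat u(c_j,b)\le\widehat u(c_j,b^i)+\epsilon'\qquad\text{for each } i\in\{j,j+1\}\cap\{1,\dots,r\}.$$

**Lemma 6.** *If a plan passes all tests, every type has regret at most $(r+1)\epsilon'$.*

*Proof.* Fix $\theta\in[c_{i-1},c_i]$ and a bid $b$. Write $U=\widehat u(\theta,\cdot)$ and $f^j=(b\vee b^j)\wedge b^{j+1}$. Supermodularity gives
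$$U(b\vee b^j)+U(b^{j+1})\le U(b\vee b^{j+1})+U(f^j).$$
Sum over $0\le j<r$, and use $b\vee b^0=b$ and $b\vee b^r=f^r$. This gives
$$U(b)-U(b^i)\le\sum_{j=0}^{i-1}\big(U(f^j)-U(b^{j+1})\big)+\sum_{j=i}^{r}\big(U(f^j)-U(b^j)\big).$$
In the first sum, $f^j\le b^{j+1}$ and $\theta\ge c_j$. In the second, $f^j\ge b^j$ and $\theta\le c_j$. By Observation 2, replacing $\theta$ by $c_j$ cannot decrease any term. Test $j$ then bounds that term by $\epsilon'$. ∎

*Proof of Theorem 2.* Put $\epsilon'=\epsilon/(k|B|+1)$. We first show that some plan with cutoffs on a small grid passes all tests.

Add the bonus $\frac{\epsilon'}{2k}\theta\sum_ib_i$ to utilities. By Proposition 1, the new game has a symmetric pure equilibrium. Change it on an $F$-null set so that every type best responds.

This strategy is nondecreasing. To see this, suppose that types $\theta<\theta'$ bid $b\not\le b'$. Type $\theta$ weakly prefers $b$ to $b\wedge b'$. By Observation 2 and the bonus, type $\theta'$ prefers it strictly. By supermodularity, $\theta'$ then strictly prefers $b\vee b'$ to $b'$, a contradiction.

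The strategy therefore defines a plan. By continuity in type, this plan passes all tests of the original game with tolerance $\epsilon'/2$.

Let the grid $\mathcal Z$ contain, for $0\le i\le L$, the point $i/L$ and the least point of $[0,1]$ at which $F=i/L$. Round each cutoff down to $\mathcal Z$. Both $c_j$ and $F(c_j)$ change by at most $1/L$. Each utility in a test therefore changes by $O(nr(k+\max\phi)/L)$. For a polynomially large $L$, the rounded plan passes with tolerance $\epsilon'$.

We find a passing plan by searching a directed graph. A vertex describes one step of a plan. It records the bid $b$, the two cutoffs $c\le c'$, and for each item $i$ an interval $J_i\supseteq[c,c']$. This interval is the claimed range of types that bid $b_i$ on item $i$. All endpoints lie in $\mathcal Z$, so there are at most $|B|^k|\mathcal Z|^{2k+2}$ vertices.

There is an arc from $(b,c,c',J)$ to $(\tilde b,c',c'',\tilde J)$ if $b<\tilde b$, the test between these two steps passes, and each item $i$ satisfies one of the following:

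- $\tilde b_i=b_i$ and $\tilde J_i=J_i$;
- $\tilde b_i>b_i$, the interval $J_i$ ends at $c'$, and $\tilde J_i$ begins at $c'$.

A vertex is *initial* if $c=0$ and test $0$ passes. It is *final* if $c'=1$ and the last test passes.

The recorded data suffice to evaluate the tests. For a bid between $b$ and $\tilde b$, the intervals determine which rival types it beats, ties with or loses to in each auction. Payment differences between two such bids involve only rival bids equal to $b_i$ or $\tilde b_i$, so they are determined as well. The same reasoning covers the first and last tests. The intervals divide the types into $O(k)$ classes, so each expectation is a sum of $n^{O(k)}$ multinomial terms.

Along a path from an initial to a final vertex, the arc conditions force the claimed intervals to be correct. Such paths therefore correspond exactly to the plans on $\mathcal Z$ that pass all tests. One exists, and graph search finds one in polynomial time. By Lemma 6, it has regret at most $\epsilon$ at every type. ∎

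## 8. Conclusions

For two simultaneous Vickrey auctions with discrete bids and free disposal, the worst-case complexity of approximating a symmetric equilibrium changes at additive values. Complements admit a fully polynomial-time scheme. Every fixed positive degree of substitutability gives a PPAD-complete problem, even with two bidders and one number of private information each.

Our reduction does not cover items of equal value, evenly spaced bids, or uniformly distributed types, and these cases remain open. It also leaves open whether fictitious play itself is efficient for general complements.

## Appendix A. Membership in PPAD

We use the following result from [18]. Let $\Phi$ be a self-map of a rational polytope that is computable in polynomial time and has a Lipschitz constant of polynomial bit length. Then finding a point that $\Phi$ moves by at most a given positive rational distance is in PPAD.

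Take an instance of Theorem 1, and split $[0,1]$ into $L=\lceil8/\epsilon\rceil$ equal intervals. Let $x_t$ be a probability distribution on $B^2$ for interval $t$. Let $U_t(x)$ be the vector of expected utilities of that interval's left endpoint against a rival who uses $x$. This vector is linear in $x$.

Define $\Phi(x)_t$ as the Euclidean projection of $x_t+U_t(x)$ onto the simplex. This map meets the conditions above. For any distribution $z$ on $B^2$, the projection inequality gives
$$\langle U_t(x),z-x_t\rangle\le\big(\sqrt2+\|U_t(x)\|\big)\,\|\Phi(x)_t-x_t\| .$$
So at a point moved by a sufficiently small inverse-polynomial distance, every left endpoint has regret at most $\epsilon/2$.

Subdivide each interval so that the bids receive conditional $F$-probabilities $x_t$. On intervals of zero mass, bid arbitrarily. This gives a pure strategy with rational breakpoints and the same bid distribution. Utilities are 2-Lipschitz in type, so its expected regret is at most $\epsilon/2+4/L\le\epsilon$. ∎
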